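# Provable Subspace Clustering in Heavy Noise: When LRR and SSC Need Each Other

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Sparse Subspace Clustering (LRSSC) adds the nuclear norm of Low-Rank Representation (LRR) to the $\ell_1$ norm of Sparse Subspace Clustering (SSC). Its existing theory suggests that the nuclear norm improves connectivity at the expense of separation. We prove that under noise it also improves separation, by a polynomial factor, once the diagonal is left free inside the nuclear norm.

Sample $m\gtrsim d^2\log m$ unit vectors from each of a fixed number of incoherent $d$-dimensional subspaces of $\mathbb R^n$, where $n\ge m\log m$, and add Gaussian noise of energy $\sigma^2$ per point. LRR fails to separate the clusters exactly at every $\sigma>0$, and SSC fails once $\sigma^2\gtrsim\sqrt{n/d}$. Their combination returns an exactly block-diagonal graph, with a constant spectral gap in every block, up to $\sigma^2\asymp d^{-1}\sqrt{nm/\log m}$. No algorithm can exceed this noise level by more than a factor $O(\sqrt{\log m})$, or by more than a constant when $d$ is bounded.

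## 1 Introduction

Data that come from several sources often lie near a union of low-dimensional subspaces, and subspace clustering asks which points share a source. The best-known convex methods write each point as a combination of the others and read a graph off the coefficients. SSC [2] penalizes the $\ell_1$ norm of the coefficient matrix, and LRR [3] penalizes its nuclear norm.

Wang, Xu and Leng [1] asked whether using both penalties gives a better method. They introduced LRSSC and found conditions under which it makes no false connections on noiseless data. Their guarantee, however, is strongest when the nuclear norm is switched off. They left open the noisy case, and also whether separation and graph connectivity [8] provably hold together. In compressed sensing, adding the two norms is known to be no better in order than the better one alone [9].

For noisy data, SSC makes no false connections at constant noise [5] and, up to logarithms, for $\sigma\lesssim n^{1/4}/\sqrt d$ [4]. Exact clustering has been proved for thresholded inner products [6] and for SSC followed by a merging step [7]. These analyses need every false correlation between two points to be small. Their noise tolerance therefore gains essentially nothing from additional samples.

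In this paper we show that the combined penalty passes this barrier. We prove three things.

1. LRSSC is exactly block diagonal and well connected even when each inner product is almost entirely noise (Theorem 2).
2. In that regime the nuclear norm alone fails, and so does every even convex entrywise penalty (Theorem 3).
3. The noise level reached by LRSSC is essentially the information-theoretic limit (Theorem 4).

The scale $\sqrt{nm}$ is familiar from singular subspace estimation [12] and Gaussian mixtures [13], and one would expect PCA followed by clustering to approach it. Our point is that a single self-expressive program reaches it with exact zeros between clusters.

Letting a nuclear norm subgradient absorb dense noise is an idea from planted clique [10] and from Doan and Vavasis's work on a nonnegative rank-one submatrix [11], the closest precedent we know. There the signs of the solution are known in advance. Here its signs, rank and singular vectors are unknown, and the noise also enters the dictionary. We also use the fictitious problems of [1], the leave-one-out method (see [15]) and conditional second moments (see [16]).

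## 2 Problem Setup

**Notations.** There are $L\ge2$ subspaces $\mathcal S_\ell\subset\mathbb R^n$ of dimension $d$, with orthonormal bases $U_\ell$. Each contains $m$ unit vectors, the columns of $X_\ell$, and $N=Lm$. We observe $Y=X+Z$, with blocks $Y_\ell$ and columns $y_i=x_i+z_i$. We write $G=Y^TY$ and
$$\mathrm{aff}=\max_{k\ne\ell}\|U_k^TU_\ell\|_F/\sqrt d .$$
The norm $\|\cdot\|$ is Euclidean or spectral, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Finally, $A^\circ=A-\operatorname{diag}A$, and $\Pi^\perp=I-\Pi$ for a projector $\Pi$.

**Method.** We solve
$$\min_B\ F(B)=\tfrac12\|Y-YB^\circ\|_F^2+\beta_1\|B\|_*+\beta_2\|B^\circ\|_1 \tag{1}$$
and output $C=B^\circ$. The affinity graph has weights $|C|+|C|^T$.

This is the noisy LRSSC of [1, Eq. (6)] with one change. The loss, the $\ell_1$ penalty and the rule $\operatorname{diag}C=0$ are the same, but $\|C\|_*$ is replaced by the minimum of $\|C+D\|_*$ over diagonal $D$, as in factor analysis [14]. The reason is that deleting the diagonal of a low-rank matrix destroys its low rank. Setting $\beta_1=0$ gives the usual Lasso form of SSC.

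A matrix $B$ solves (1) if and only if it has a *dual pair* $(M,S)$:
$$\begin{gathered}(G-GC)^\circ=M+\beta_2S,\qquad \|M\|\le\beta_1,\qquad \langle M,B\rangle=\beta_1\|B\|_*,\\ S=S^\circ,\qquad \|S\|_\infty\le1,\qquad \langle S,C\rangle=\|C\|_1 .\end{gathered}\tag{2}$$

**Criterion of success.** We require both separation and connectivity.

**Definition 1.** $C$ has the *Self-Expressiveness Property* (SEP) if $C_{ij}=0$ whenever $i$ and $j$ lie in different clusters. It has *spectral gap* $c$ if, in addition, the $(L+1)$-st smallest eigenvalue of the normalized Laplacian of the affinity graph is at least $c$.

With SEP and a positive gap, the connected components are exactly the clusters.

## 3 Theoretical Guarantees

### 3.1 The Deterministic Setup

The $\ell$-th *fictitious problem* is (1) with $Y_\ell$ in place of $Y$. Fix its solution $B_\ell$ and dual pair $(M_\ell,S_\ell)$ of least Frobenius norm. They depend only on $Y_\ell^TY_\ell$. Put $C_\ell=B_\ell^\circ$ and $R_\ell=Y_\ell-Y_\ell C_\ell$.

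Let $M_0$ be block diagonal with blocks $M_\ell$. Let $\Pi$ and $\tilde\Pi$ project onto its left and right singular vectors with singular value above $\beta_1/2$.

**Definition 2 (Residual incoherence).** An $N\times N$ matrix $\Omega$ is *absorbable* if its diagonal blocks vanish, $\Pi\Omega=\Omega\tilde\Pi=0$, and $\|\Omega\|\le\beta_1/2$. Set
$$\mu=\min_{\Omega\text{ absorbable}}\ \max_{k\neq\ell}\ \|Y_k^TR_\ell-\Omega_{k\ell}\|_\infty .$$

**Theorem 1.** *If $\mu<\beta_2$, then every solution of (1) has SEP, and its blocks solve the fictitious problems.*

**Remark 1.** The choice $\Omega=0$ gives the analogue of the dual separation condition of [1], in which the $\ell_1$ term pays for every cross-correlation. Other choices can do much better. Within a cluster, the clean Gram matrix has entries of size $d^{-1/2}$ and eigenvalues $m/d$. Independent noise with entries of size $\eta$ has spectral norm only about $\eta\sqrt N$. Noise can thus dominate entrywise and still be spectrally small.

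### 3.2 Randomized Results

**Definition 3 (Random data).** The subspaces are fixed. The points $x_i$ are uniform on the unit spheres of their subspaces, the entries of $Z$ are $N(0,\sigma^2/n)$, and all of these are independent.

We assume this model from now on. Here is the main result.

**Theorem 2 (LRSSC in heavy noise).** *There is an absolute constant $K$ with the following property. Let*
$$\varepsilon^2=(L+\log N)\left(\frac{\sigma^4d^2}{nm}+\frac{\sigma^2d}{n}\right).$$
*Suppose that $m\ge Kd^2\log N$ and*
$$\frac m{3d}\le\beta_1\le\frac m{2d},\qquad K\big(\varepsilon+\mathrm{aff}\cdot\min\{d,\log N\}\big)<\sqrt d\,\beta_2\le\frac1K . \tag{3}$$
*Then, with probability at least $1-N^{-10}$, every solution of (1) has SEP and spectral gap $1/K$.*

For a small absolute constant $c$, the range (3) is non-empty whenever $\mathrm{aff}\le c/\min\{d,\log N\}$ and
$$\sigma^2\le\frac cd\min\left\{\sqrt{\frac{nm}{L+\log N}},\ \frac n{L+\log N}\right\}. \tag{4}$$
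The subspaces need not be independent, and for large $d$ they may intersect.

The proof has three steps. We first show that each fictitious solution is close to a multiple of a projector. A leave-one-out argument then controls each of its rows and columns. Finally, we make the noise matrix $Z_k^TZ_\ell$ absorbable through a correction that is entrywise small. The details are in the supplementary material.

### 3.3 Lower Bounds

Neither penalty can do this alone.

**Theorem 3.** *There is an absolute constant $K$ such that the following hold when $d\le m$ and $n\ge Km$.*

*(a) Let $\sigma^2\ge K\sqrt{n/d}$. Let $\phi:\mathbb R\to\mathbb R$ be convex and even. It may depend on the model parameters but not on the sample. With probability $1-o(1)$ as $m\to\infty$, every minimizer of*
$$\tfrac12\|Y-YC\|_F^2+\sum_{i\ne j}\phi(C_{ij})\quad\text{subject to}\quad\operatorname{diag}C=0$$
*either violates SEP or has at most $m^{0.45}$ nonzero entries in its first block.*

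*(b) Let $\sigma>0$, $\beta_1>0$ and $\beta_2=0$. Almost surely, every solution of (1) either violates SEP or has $C=0$. The same holds for ordinary noisy LRR, in which $B^\circ$ is replaced by $B$.*

Part (a) covers SSC, the elastic net and ridge regression. In its second alternative, almost every point of the first cluster is isolated.

**Theorem 4.** *There is an absolute constant $K$ with the following property. Let $L=2$, $n\ge2d$ and $m\ge K$. Suppose that either*

*(a) $m\ge Kd^2$ and $\sigma^2\ge K\sqrt{nm}/d$, or*

*(b) $\sigma^2\ge Kd\min\{\sqrt{nm/\log m},\ n/\log m\}$.*

*Then, for every algorithm, there are two subspaces with $\mathrm{aff}^2\le20d/n$ and a balanced partition of the points that the algorithm fails to recover with probability at least $1/5$.*

**Remark 2 (Comparison).** Take $L=2$, $n\ge m\log m$ and $m\gg d^2\log m$. The subspaces in Theorem 4 then satisfy the affinity condition of Theorem 2. Up to constants, the results compare as follows.

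| Method | Result |
|---|---|
| LRR | no connected SEP solution for any $\sigma>0$ |
| SSC, elastic net | no connected SEP solution for $\sigma^2\gtrsim\sqrt{n/d}$ |
| LRSSC (1) | SEP and constant gap for $\sigma^2\lesssim d^{-1}\sqrt{nm/\log m}$ |
| Any algorithm | no reliable exact clustering for $\sigma^2\gtrsim d^{-1}\sqrt{nm}$ |

The gain over SSC is a factor $\sqrt{m/(d\log m)}$ in $\sigma^2$. For bounded $d$, Theorem 4(b) matches (4) up to a constant, whatever the ratio of $n$ to $m$.

## 4 Graph Connectivity

Connectivity follows from a description of every column of the solution. Put
$$\theta=m/d,\qquad g=\sigma^2+\theta,\qquad\alpha=(\theta-\beta_1)/g .$$

**Proposition 1.** *Let $\delta$ be a sufficiently small absolute constant. Suppose that $\varepsilon\le\delta$, $\sqrt d\,\beta_2\le\delta$, $d^2\log N\le\delta^2m$ and $\theta/3\le\beta_1\le\theta/2$. With probability $1-O(N^{-18})$, every solution $B$ of the $\ell$-th fictitious problem satisfies, for all $j$,*
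$$\|Be_j\|+\|B^Te_j\|\lesssim\frac\alpha{\sqrt\theta},\qquad \Big\|B^\circ e_j-\frac\alpha\theta X_\ell^Tx_j\Big\|\lesssim\sqrt\delta\,\frac\alpha{\sqrt\theta}. \tag{5}$$
*The implied constants are absolute and do not depend on $\delta$.*

So each column recovers, up to scale and a small relative error, the *noiseless* inner products within its cluster.

*Proof of the spectral gap in Theorem 2.* Given $x_j$, each other point of its cluster satisfies $|\langle x_i,x_j\rangle|\ge c_0/\sqrt d$ with probability at least $0.9$, for an absolute $c_0>0$. By Hoeffding's inequality, at least $0.8m$ points do so for every $j$, except with probability $Ne^{-cm}$.

By (5), only $O(\delta m)$ entries of column $j$ have an error above $c_0\alpha/(2\theta\sqrt d)$. Each vertex therefore has at least $3m/4$ edges of weight $\gtrsim\alpha\sqrt d/m$. By (5) and Cauchy–Schwarz, its weighted degree is $\lesssim\alpha\sqrt d$.

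Any two rows of the random walk on a block thus share probability mass at least an absolute constant $c_1>0$. By Dobrushin's contraction bound, the eigenvalue $1$ of this walk is simple and all others have modulus at most $1-c_1$. Together with SEP, this gives the gap. ∎

## 5 Practical Issues

The choice $\beta_1=m/(2d)$, $\beta_2=1/(K\sqrt d)$ works throughout the range (4), so tuning requires no knowledge of $\sigma$. The number of clusters is the number of zero eigenvalues of the Laplacian.

The objective (1) is a smooth term plus two terms whose proximal maps are singular value thresholding and off-diagonal soft thresholding, so standard splitting methods apply. We have not optimized constants or run experiments.

## 6 Conclusion and Future Work

Under noise, combining the two penalties gives a provably better method. The nuclear norm removes most of the noise, the $\ell_1$ norm sets what remains to zero, and together they essentially reach the statistical limit.

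Several questions remain. We do not know whether Theorem 2 holds with $\|C\|_*$ itself, as in [1, Eq. (6)]. The factor $\sqrt{\log m}$ for growing $d$, the range $m<d^2\log N$, and the best dependence on $L$ and on the affinity are also open.

---

# Supplementary Material

Section A proves Theorem 1. Section B proves Proposition 1 and the SEP claim of Theorem 2. Sections C and D prove the lower bounds.

## A Proof of Theorem 1 (the deterministic result)

Let $\Omega$ attain $\mu$. Let $B$ be block diagonal with blocks $B_\ell$, and set
$$M=M_0+\Omega,\qquad S_{\ell\ell}=S_\ell,\qquad S_{k\ell}=(Y_k^TR_\ell-\Omega_{k\ell})/\beta_2\quad(k\ne\ell).$$
We have $M=\Pi M_0\tilde\Pi+\Pi^\perp(M_0+\Omega)\tilde\Pi^\perp$. The two terms have orthogonal row and column spaces, and each has norm at most $\beta_1$. Hence $\|M\|\le\beta_1$. Also $\langle\Omega,B\rangle=0$, so (2) holds.

For any $\hat B$ with $\hat C=\hat B^\circ$, expanding the square gives
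$$F(\hat B)-F(B)=\tfrac12\|Y(\hat C-C)\|_F^2+\big(\beta_1\|\hat B\|_*-\langle M,\hat B\rangle\big)+\beta_2\big(\|\hat C\|_1-\langle S,\hat C\rangle\big).$$
All three terms are nonnegative. Since $|S_{ij}|<1$ between clusters, a minimizer must vanish there. On block-diagonal matrices, $F$ is the sum of the fictitious objectives. ∎

## B Proof of Theorem 2 (the randomized result)

### B.1 Conventions and basic estimates

We work under the hypotheses of Proposition 1, which follow from those of Theorem 2 when $K$ is large. Implied constants are absolute and independent of $\delta$. We choose $\delta$ small and then $K$ large. For a vector or matrix, $O(t)$ refers to $\|\cdot\|$.

Each probabilistic estimate below fails with probability $O(N^{-20})$. We use $O(N^2)$ of them and work on their intersection. Standard Gaussian, spherical and sub-Gaussian concentration bounds [17] are used without further comment.

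Put $\eta^2=\sigma^2g/n$ and $\nu^2=(d+\log N)/m$. Then
$$\alpha g\asymp\beta_1\asymp\theta\ge\delta^{-2},\qquad \alpha\le1,\qquad \eta^2d\log N\le\varepsilon^2\theta,\qquad \nu\lesssim\delta/\sqrt d. \tag{B.1}$$
The full noise matrix satisfies
$$\|Z^TZ-\sigma^2I\|\lesssim\sigma^2\big(\sqrt{N/n}+N/n\big)\lesssim\varepsilon\theta. \tag{B.2}$$

In Sections B.1–B.4 we consider one cluster and drop its index. Let $P$ project onto the row space of $X$. The sample covariance bound gives $U^TXX^TU=\theta(I+O(\nu))$. Consequently,
$$X^TX=\theta P+O(\delta\theta),\qquad \|Pe_i\|\lesssim\theta^{-1/2}.$$
We also have $\|U^TZ\|\lesssim\sigma\sqrt{m/n}\lesssim\delta\sqrt\theta$ and
$$|G_{ii}-\sigma^2|\lesssim1+(\sigma+\sigma^2)\sqrt{\tfrac{\log N}n}+\sigma^2\tfrac{\log N}n\lesssim1+\delta\sqrt m/d .$$
Therefore
$$G=\sigma^2I+\theta P+O(\delta\theta),\qquad \operatorname{diag}G=\sigma^2I+O(\delta\theta/\sqrt d). \tag{B.3}$$

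The loss need not be strongly convex, so we use the curvature of the nuclear norm.

**Lemma B.1.** *Let $\|A\|\le1$, and let $\Pi,\tilde\Pi$ project onto the left and right singular vectors of $A$ with singular value above $1/2$. For any $B$, the gap $\psi=\|B\|_*-\langle A,B\rangle$ satisfies*
$$\|\Pi^\perp B\tilde\Pi^\perp\|_*\le2\psi,\qquad \|\Pi^\perp B\|_F^2+\|B\tilde\Pi^\perp\|_F^2\le4\|B\|\psi .$$

*Proof.* Take an SVD $B=\sum s_ku_kv_k^T$, and put $a_k=\|\Pi^\perp u_k\|$ and $b_k=\|\tilde\Pi^\perp v_k\|$. Then
$$u_k^TAv_k\le\sqrt{(1-a_k^2)(1-b_k^2)}+a_kb_k/2\le1-(a_k^2+b_k^2)/4 .$$
So $\sum s_k(a_k^2+b_k^2)\le4\psi$. The two quantities in the lemma are at most $\sum s_ka_kb_k$ and $\sum s_k^2(a_k^2+b_k^2)$, respectively. ∎

### B.2 The leading eigenspace and its sign pattern

A sign matrix can have norm $m$, and we need the bound $m/\sqrt d$. To obtain it, we approximate the leading eigenvectors of $G$ by a matrix with independent rows.

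**Lemma B.2.** *There are $W\in\mathbb R^{m\times d}$ with rows $w_i$, and numbers $\lambda=g+O(\delta\theta)$ and $\gamma$, such that with $S_0=\operatorname{sgn}(WW^T)^\circ$:*

1. $\|W^TW-I\|_F\lesssim\delta$, $\ WW^T=P+O(\delta)$, and $\|w_i\|^2\lesssim\delta/\sqrt d$;
2. $\|GW-\lambda W\|_F\lesssim\delta\theta$;
3. $|\gamma|+\|S_0\|+\|S_0W-\gamma W\|_F\lesssim m/\sqrt d$.

*Proof.* **Approximate eigenvectors.** Let $\theta'=\theta(1+\sigma^2d/n)$ and $V=Y^TU/\sqrt{\theta'}$. The rows of $V$ are i.i.d. and sub-Gaussian with covariance $I/m$, so $V^TV=I+O(\nu)$. Write
$$G=\theta'VV^T+G_\perp,\qquad G_\perp=Z^T(I-UU^T)Z=\sigma^2I+O(\delta\theta).$$
The matrix $G_\perp$ is independent of $V$, and its law is orthogonally invariant.

Let $\lambda>\|G_\perp\|$ be the number that makes $J=\theta'(\lambda I-G_\perp)^{-1}-I$ traceless. Then $\lambda-\theta'$ lies between the extreme eigenvalues of $G_\perp$. Hence $\lambda=g+O(\delta\theta)$ and $\|J\|\lesssim\delta$. Direct multiplication gives
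$$(G-\lambda I)(I+J)V=\theta'V\,(V^TV-I+V^TJV). \tag{B.4}$$

**Coupling.** Condition on $V$ and on the spectrum of $G_\perp$, and put $s^2=\operatorname{tr}(J^2)/m\lesssim\delta^2$. For a fixed unit vector $u$, both $u^TJu$ and $\|Ju\|$ are $O(1)$-Lipschitz functions of a uniform point of the sphere. Moreover $\mathbb E\,u^TJu=0$ and $\mathbb E\|Ju\|^2=s^2$. So, except with probability $9^{-d}N^{-20}$,
$$|u^TJu|\lesssim\nu,\qquad |u^T(J^2-s^2I)u|\lesssim s\nu+\nu^2 .$$
A $1/4$-net extends these two quadratic form bounds to all unit $u\in\operatorname{range}V$. Thus $V^TJV=O(\nu)$, and $\|Ju\|=s+O(\nu)$ for all such $u$.

It follows that $JV=s\Phi+O(\nu)$, where $\Phi$ is the polar factor of the component of $JV$ orthogonal to $\operatorname{range}V$, completed at random if that component is singular. By invariance, $\Phi$ is a uniform orthonormal $d$-frame in $(\operatorname{range}V)^\perp$.

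Apply the same construction to an $m\times d$ matrix $\Gamma$ with i.i.d. $N(0,1/m)$ entries. It gives a uniform frame within $O(\nu)$ of $\Gamma$. Couple the two frames so that they agree. Then $\Gamma$ is independent of $(V,s)$, and $JV=s\Gamma+O(\nu)$. Define
$$W=(V+s\Gamma)/\sqrt{1+s^2}.$$
Since $\|G-\lambda I\|\lesssim\theta$, (B.4) gives $\|GW-\lambda W\|\lesssim\nu\theta$. This matrix has $d$ columns, so item 2 follows.

Given $s$, the vectors $\sqrt\theta\,w_i$ are i.i.d. of the form $c_1a+c_2b$. Here $a$ is uniform on the unit sphere of $\mathbb R^d$, $b\sim N(0,I/d)$ is independent of $a$, and $c_1^2+c_2^2=1$. So $W^TW=I+O(\nu)$ and $\|w_i\|\lesssim\nu$. Also $W=X^TU/\sqrt\theta+O(\delta)$. This proves item 1.

**Signs.** The directions $\xi_i=w_i/\|w_i\|$ are i.i.d. uniform. Let $\Xi$ have rows $\xi_i/\sqrt\theta$. The Gram matrix of the $\xi_i$ has norm $O(\theta)$. Each $\sqrt\theta\|w_i\|-1$ has sub-Gaussian norm $O(d^{-1/2})$, so Bernstein's inequality gives $\|W-\Xi\|_F\lesssim1$.

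Given $\xi_i$, the vectors $\operatorname{sgn}\langle\xi_i,\xi_j\rangle\,\xi_j$ for $j\ne i$ are independent unit vectors. Their mean is $\kappa\xi_i$, where $\kappa=\mathbb E|\langle\xi_1,\xi_2\rangle|\le d^{-1/2}$. Their sum is therefore within $O(\sqrt{m\log N})$ of $\gamma\xi_i$, with $\gamma=(m-1)\kappa$. Hence
$$\|S_0\Xi-\gamma\Xi\|_F\lesssim\sqrt{md\log N}\le m/\sqrt d .$$
Item 3 will follow once we show $\|S_0\|\lesssim m/\sqrt d$.

Fix $\mathcal I\subset[m]$ and condition on the $\xi_j$ with $j\notin\mathcal I$. The rows of $(S_0)_{\mathcal I,\mathcal I^c}$ are independent, have squared norm at most $m$, and have second moment matrix $\big(\frac2\pi\arcsin\langle\xi_j,\xi_k\rangle\big)_{jk}$. This is a convex combination of Hadamard powers of a Gram matrix with unit diagonal. By Schur's inequality, its norm is at most that of the Gram matrix, which is $O(\theta)$.

The matrix Chernoff bound [18] says that a sum of independent positive semidefinite matrices of size at most $m$ and norm at most $R$, whose mean has norm at most $M_*$, has norm above $t\ge eM_*$ with probability at most $m(eM_*/t)^{t/R}$. Hence
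$$\|(S_0)_{\mathcal I,\mathcal I^c}\|^2\lesssim m\theta+m\log N\lesssim m^2/d,$$
except with probability $N^{-21}$.

Finally, $S_0$ is four times the average of these zero-padded submatrices over all $\mathcal I$. By Markov's inequality, the bound fails for at most a $1/m$ fraction of the sets $\mathcal I$. Those sets contribute $O(1)$ to the average. ∎

### B.3 The fictitious solution in spectral norm

**Lemma B.3.** *Every solution $B$ of the fictitious problem, and every dual pair, satisfy*
$$B=\alpha P+O(\delta\alpha),\qquad\|B\|_F\lesssim\alpha\sqrt d,\qquad M=\beta_1P-\beta_2S+O(\delta\theta).$$
*Moreover, $M$ has $O(d)$ singular values above $\beta_1/2$.*

*Proof.* Let $Q$ project onto $\operatorname{range}W$. Then $\|WW^T-Q\|_F\lesssim\delta$, $Q=P+O(\delta)$ and $Q_{ii}\lesssim\delta/\sqrt d$. Define $\alpha'$ by
$$\alpha'\lambda=\lambda-\sigma^2-\beta_1-\beta_2\gamma,$$
so that $\alpha'=(1+O(\delta))\alpha$. Our candidate solution is $\bar B=\alpha'WW^T$. Its defect in (2) is
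$$H=(G-G\bar B^\circ)^\circ-\beta_2S_0-\beta_1Q .$$

**The defect is small.** Call a matrix *negligible* if it is the sum of a matrix of Frobenius norm $O(\delta\theta)$ and one of spectral norm $O(\delta\theta/\sqrt d)$. By (B.3) and Lemma B.2, the following are negligible:
$$\operatorname{diag}G-\sigma^2I,\quad G\bar B-\alpha'\lambda Q,\quad G\operatorname{diag}\bar B,\quad \operatorname{diag}(G\bar B),\quad \operatorname{diag}G\operatorname{diag}\bar B .$$
So, up to a negligible matrix, $H$ equals the symmetric matrix
$$H_0=G-\sigma^2I-\beta_2S_0-(\alpha'\lambda+\beta_1)Q .$$
Since $\alpha'\lambda+\beta_1=\theta+O(\delta\theta)$ and $\beta_2\|S_0\|\lesssim\delta\theta$, we have $\|H_0\|\lesssim\delta\theta$. The choice of $\alpha'$ gives $H_0W=(GW-\lambda W)-\beta_2(S_0W-\gamma W)$. Hence
$$\|H\|+\|HQ\|_F+\|QH\|_F\lesssim\delta\theta. \tag{B.5}$$

**A small defect implies closeness.** Suppose that $F(B)\le F(\bar B)$ and that $\Delta=B-\bar B$ has $\|\Delta\|_F\le\alpha$. Then $\|B\|\lesssim\alpha$. Put $\psi=\|B\|_*-\langle Q,B\rangle$. The matrix $S_0$ is a subgradient of the $\ell_1$ term at $\bar B$, and $\|\bar B\|_*=\langle Q,\bar B\rangle$. Therefore
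$$0\ge F(B)-F(\bar B)\ge\tfrac12\|Y\Delta^\circ\|_F^2+\beta_1\psi-\langle H,\Delta\rangle .$$
Lemma B.1 with $A=Q$, together with (B.5), gives
$$|\langle H,\Delta\rangle|\lesssim\delta\theta(\|\Delta\|_F+\psi),\qquad \beta_1\psi\gtrsim g\|Q^\perp\Delta\|_F^2 .$$
Next, $G\succeq gQ-O(\delta g)I$ and $\|Q\operatorname{diag}\Delta\|_F^2\lesssim\delta\|\Delta\|_F^2$. So
$$\|Y\Delta^\circ\|_F^2\ge\tfrac g2\|Q\Delta\|_F^2-O(\delta g)\|\Delta\|_F^2 .$$
Combining these bounds yields $g\|\Delta\|_F^2\lesssim\delta\theta\|\Delta\|_F$, that is, $\|\Delta\|_F\lesssim\delta\alpha$.

If a minimizer had $\|\Delta\|_F>\alpha$, convexity would give a point with $F\le F(\bar B)$ at distance exactly $\alpha$ from $\bar B$, which we have just excluded. This proves both claims about $B$.

It follows that $C=\alpha P+O(\delta\alpha)$, and so $G-GC=\sigma^2I+\beta_1P+O(\delta\theta)$. Deleting the diagonal and using (2) gives the formula for $M$. The count of singular values follows from Weyl's inequality, because $\|\beta_1P-\beta_2S\|_F\lesssim\theta\sqrt d$. ∎

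The proof uses only that $\beta_1/\theta$ stays away from $0$ and $1$. The lemma thus also applies with one point removed.

### B.4 Leaving one point out: proof of Proposition 1

Fix $j$, and let $Y'$ be $Y$ with column $j$ set to zero. Let $B',M',S'$ be the least-norm solution and dual pair of the problem without point $j$, padded with a zero row and column. Put $C'=B'^\circ$. Let $\Pi',\tilde\Pi'$ be the projectors of Lemma B.1 for $A=M'/\beta_1$. They have rank $O(d)$ and annihilate $e_j$. All of these objects are independent of $y_j$.

Set
$$\zeta=Y'^Tz_j,\qquad h=Y'^Ty_j=Y'^Tx_j+\zeta,\qquad \tilde h=(I-C')^Th .$$
Here $\|Y'^Tx_j\|\lesssim\sqrt\theta$ and $\|C'\|\lesssim1$. Given $Y'$, the vector $\zeta$ is centered Gaussian with covariance $O(\eta^2)$. By (B.1),
$$\|h\|+\|\tilde h\|\lesssim\sqrt\theta+\eta\sqrt m\lesssim\delta\theta,\qquad \|\Pi'h\|+\|\tilde\Pi'\tilde h\|\lesssim\sqrt\theta+\eta\sqrt{d\log N}\lesssim\sqrt\theta. \tag{B.6}$$

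**Size of row and column $j$.** We have
$$(G-GC')^\circ=M'+\beta_2S'+he_j^T+e_j\tilde h^T .$$
Let $B$ be any solution with all $m$ points, and let $\psi=\|B\|_*-\langle M',B\rangle/\beta_1$. Expanding as in Section A,
$$0\ge F(B)-F(B')\ge\tfrac12\|Y(C-C')\|_F^2+\beta_1\psi-h^TBe_j-e_j^TB\tilde h .$$
Put $t=\|Be_j\|+\|B^Te_j\|$. Lemma B.1 gives $t^2\lesssim\alpha\psi$. Splitting $h$ along $\Pi'$, it also gives
$$|h^TBe_j|\le\|\Pi'h\|\,t+2\|h\|\psi,$$
and the term with $\tilde h$ is bounded in the same way. By (B.6),
$$\|Y(C-C')\|_F^2+\theta t^2/\alpha\lesssim\sqrt\theta\,t .$$
Hence
$$t\lesssim\alpha/\sqrt\theta,\qquad\|Y(C-C')\|_F\lesssim\sqrt\alpha. \tag{B.7}$$
This proves the first half of (5).

**The solution barely correlates with $\zeta$.** Write
$$B^T\zeta=(\operatorname{diag}B)\zeta+C'^T\zeta+\big(Y'(C-C')\big)^Tz_j .$$
The first term has norm at most $\|\zeta\|_\infty\|B\|_F\lesssim\eta\alpha\sqrt{d\log N}$. By independence, the second has norm $\lesssim\eta\|C'\|_F\sqrt{\log N}$, which obeys the same bound.

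For the third term, (B.7) gives
$$\|Y'(C-C')\|\le\|Y(C-C')\|+\|y_j\|\,t\lesssim\sqrt\alpha .$$
Only the projection of $z_j$ onto $\operatorname{range}Y'$ matters, and it has norm $\lesssim\sigma\sqrt{m/n}$. The product of these two bounds is $\lesssim\eta\alpha\sqrt d$. By (B.1), we conclude that
$$\|B^T\zeta\|\lesssim\delta\alpha\sqrt\theta. \tag{B.8}$$

**Shape of column $j$.** Let $c_j=Ce_j$. We have $h=X^Tx_j+\zeta+O(\delta\sqrt\theta)$ and $\|\beta_2Se_j\|\le\delta\sqrt\theta$. By (B.3) and (B.7), $Gc_j=(\sigma^2I+\theta P)c_j+O(\delta\sqrt\theta)$, and the $j$-th coordinate of this vector is $O(\delta\sqrt\theta)$. So (2) gives
$$Me_j=X^Tx_j-(\sigma^2I+\theta P)c_j+\zeta+O(\delta\sqrt\theta),$$
where the first two terms are $O(\sqrt\theta)$.

By (2), each singular pair $(u,v)$ of $B$ with positive singular value satisfies $M^Tu=\beta_1v$. Hence $\beta_1B=DM$ with $D=(BB^T)^{1/2}$. Moreover,
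$$\|D-\alpha P\|\le\|BB^T-\alpha^2P\|^{1/2}\lesssim\sqrt\delta\,\alpha,\qquad\|D\zeta\|=\|B^T\zeta\| .$$
With (B.8), this yields
$$\beta_1Be_j=\alpha X^Tx_j-\alpha gPc_j+O(\sqrt\delta\,\alpha\sqrt\theta).$$
The $j$-th coordinate of this equation shows that $|B_{jj}|\lesssim\sqrt\delta\,\alpha/\sqrt\theta$. Therefore
$$(\beta_1I+\alpha gP)\,c_j=\alpha X^Tx_j+O(\sqrt\delta\,\alpha\sqrt\theta).$$
Since $\beta_1+\alpha g=\theta$ and $PX^T=X^T$, inverting the matrix on the left proves the second half of (5). ∎

### B.5 Constructing the absorbable matrix

We have no entrywise control of the singular vectors of $M_\ell$, so we project obliquely.

By Lemma B.3, $M_\ell=A+E$, where $\|E\|\lesssim\delta\theta$ and every row and column of $A=\beta_1P-\beta_2S$ has norm $O(\sqrt\theta)$. Let $\Pi_\ell$ be the $\ell$-th block of $\Pi$, and let $M^+$ be the pseudo-inverse of $\Pi_\ell M_\ell$. Then $M_\ell M^+=\Pi_\ell$, $\|M^+\|\le2/\beta_1$ and $\|EM^+\|\le1/2$. Define
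$$T_\ell=AM^+(I-EM^+)^{-1},\qquad\text{so that}\qquad I-T_\ell=\Pi_\ell^\perp(I-EM^+)^{-1}.$$
The rows of $T_\ell$ have norm $O(\theta^{-1/2})$, and $\|I-T_\ell\|\le2$. Define $\tilde T_\ell$ in the same way from $M_\ell^T$. Set $\Omega_{\ell\ell}=0$ and
$$\Omega_{k\ell}=(I-T_k)\,Z_k^TZ_\ell\,(I-\tilde T_\ell)^T\qquad(k\ne\ell).$$
Then $\Pi\Omega=\Omega\tilde\Pi=0$. By (B.2), $\|\Omega\|\le8\|Z^TZ-\sigma^2I\|\le\beta_1/2$. So $\Omega$ is absorbable.

### B.6 Bounding the residual incoherence

Let $i$ lie in cluster $k$ and $j$ in cluster $\ell\ne k$. Let $t_i$ and $\tilde t_j$ be the corresponding rows of $T_k$ and $\tilde T_\ell$. The $(i,j)$ entry of $Y_k^TR_\ell-\Omega_{k\ell}$ is
$$\langle x_i+z_i,\ x_j+z_j-X_\ell c_j-Z_\ell c_j\rangle-\langle z_i-Z_kt_i,\ z_j-Z_\ell\tilde t_j\rangle. \tag{B.9}$$
The large term $\langle z_i,z_j\rangle$ cancels. The vectors $c_j,t_i,\tilde t_j$ all have norm $O(\theta^{-1/2})$.

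For each cluster $r$, apply to $(X_r,Z_r)$ independent uniform orthogonal maps of $\mathcal S_r$ and of $\mathcal S_r^\perp$. This preserves the law of the data. It also leaves $C_r,T_r,\tilde T_r$ unchanged, because they depend only on $Y_r^TY_r$ and $X_r^TX_r$. We may therefore use the randomness of these maps. The remaining terms of (B.9) are of two kinds.

**Signal against signal.** The term $\langle x_i,x_j-X_\ell c_j\rangle$ is $O(1)$ times $a^TU_k^TU_\ell b$, where $a$ and $b$ are independent uniform unit vectors in $\mathbb R^d$. This bilinear form is always at most $\|U_k^TU_\ell\|_F$ in absolute value. By concentration in $b$ and then in $a$, it is also $\lesssim\|U_k^TU_\ell\|_F(\log N)/d$. So the term is
$$\lesssim\mathrm{aff}\cdot\min\{d,\log N\}/\sqrt d .$$

**Terms containing noise.** Every other term is an inner product $\langle v,q\rangle$ of vectors from different clusters. Here $v$ is $z_i$, $z_j$, or $Z_rp$ with $\|p\|\lesssim\theta^{-1/2}$. The vector $q$ is neither $z_i$ nor $z_j$, so $\|q\|\lesssim\sqrt{g/\theta}$.

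We claim that $v$ is sub-Gaussian with parameter $O(\sigma/\sqrt n)$. This is clear for $z_i$ and $z_j$. For $v=Z_rp$, the component in $\mathcal S_r$ has norm $\lesssim\sigma\sqrt{d/n}$. The component in $\mathcal S_r^\perp$ has norm $\lesssim\sigma(1+\sqrt{m/n})/\sqrt\theta\lesssim\sigma$. Both are uniformly oriented. Also $n-d\ge n/3$, because $2d-n\le\dim(\mathcal S_k\cap\mathcal S_\ell)\le\mathrm{aff}^2d\le d/4$. This proves the claim.

By independence of the clusters and (B.1),
$$|\langle v,q\rangle|\lesssim\sigma\sqrt{\frac{g\log N}{n\theta}}=\eta\sqrt{\frac{\log N}\theta}\le\frac\varepsilon{\sqrt d}.$$

Altogether, $\mu\lesssim(\varepsilon+\mathrm{aff}\cdot\min\{d,\log N\})/\sqrt d$. By (3), $\mu<\beta_2$ when $K$ is large. Theorem 1 gives SEP, and Section 4 gives the spectral gap. ∎

## C Proof of Theorem 3 (each penalty alone fails)

### C.1 Entrywise penalties

Put $\beta=\phi'(0+)$ and $t=\sigma^2\sqrt{(\log m)/n}$. All estimates below hold with probability $1-o(1)$.

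Suppose a minimizer has SEP. Its first block then solves the same problem on $Y_1$. The residuals $r_i=y_i-Y_1c_i$ of that problem are unique, so they are functions of $Y_1$. For $j\ne i$, optimality gives
$$|\langle y_j,r_i\rangle|\le\beta\ \text{ if }C_{ji}=0,\qquad \operatorname{sgn}(C_{ji})\langle y_j,r_i\rangle\ge\beta\ \text{ otherwise}. \tag{C.1}$$
Multiplying by $|C_{ji}|$ and summing over the support,
$$\beta\|c_i\|_1+\|Y_1c_i\|^2\le\langle Y_1c_i,y_i\rangle. \tag{C.2}$$

**SEP forces $\beta\ge1.9t$.** The hypotheses give $\sigma^2\ge K$. For large $K$, the singular values of $Z_1$ lie in $(1\pm0.001)\sigma$. By (C.2), $\|Y_1c_i\|$ is at most the norm of the projection of $y_i$ onto the span of the other $m-1$ points. That norm is at most $1+2\sigma\sqrt{m/n}\le0.001\sigma$. Hence $\|r_i-z_i\|\le0.002\sigma$.

Given $Y_1$, consider the $m^2$ Gaussian variables $\langle z_j,r_i\rangle$, with $j$ in cluster 2 and $i$ in cluster 1. Their variances are at most $2\sigma^4/n$, and their pairwise $L^2$ distances are at least $0.99\sqrt2\,\sigma^2/\sqrt n$. The Sudakov–Fernique comparison with independent variables shows that their expected maximum is at least $(1.98-o(1))t$. By Gaussian concentration, the maximum exceeds $1.9t$.

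By Anderson's inequality, shifting $z_j$ by $x_j$ can only make the maximum absolute value stochastically larger. So (C.1) forces $\beta\ge1.9t$.

**Such a $\beta$ empties the graph.** Now let $G=Y_1^TY_1$. For $i\ne j$,
$$|G_{ij}-\langle z_i,z_j\rangle|\lesssim\sqrt{(\log m)/d}+\sigma\sqrt{(\log m)/n},$$
so this difference is at most $0.01t$ for large $K$. Given $z_j$ with $\|z_j\|\le1.001\sigma$, the event $|\langle z_i,z_j\rangle|>1.79t$ has probability at most $2m^{-1.58}$. By Markov's inequality, at most $k=m^{0.45}$ entries of $G^\circ$ exceed $1.8t$ in absolute value. By a union bound, none exceeds $3t$.

Projecting onto $\mathcal S_1^\perp$ shows that the smallest singular value of $Y_1$ is at least $\sigma/2$. So (C.2) gives
$$0.1t\|c_i\|_1+\tfrac14\sigma^2\|c_i\|^2\le3t\sqrt k\,\|c_i\|.$$
Hence $\|c_i\|_1\le90kt/\sigma^2=o(1)$, and $\|G^\circ c_i\|_\infty=o(t)$. If $C_{ji}\ne0$, then (C.1) gives
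$$|G_{ji}|\ge\beta+G_{jj}|C_{ji}|-o(t)>1.8t .$$
There are at most $k$ such pairs. ∎

### C.2 The nuclear norm alone

Suppose a solution has SEP and, say, $C_1\ne0$. Replace its blocks by the least-norm fictitious solutions. The result is still a solution. Its block $C_1$ is unchanged, because the fit $Y_1C_1$ is unique and $Y_1$ is injective.

Let $u$ be a leading left singular vector of $B_1$, chosen as a function of $Y_1^TY_1$. By (2), $M^Tu$ is supported on cluster 1. Since $M_{12}=Y_1^TR_2$, this means $R_2^TY_1u=0$.

Now $R_2=Y_2(I-C_2)$ with $C_2\ne I$. This also holds for ordinary LRR, where $C_2=I$ would give $M_2=0$ and contradict (2). Almost surely, the projections of $Y_1$ and $Y_2$ onto $\mathcal S_1^\perp$ are injective. So both $Y_1u$ and some column $r$ of $R_2$ have nonzero components in $\mathcal S_1^\perp$.

Apply to $Y_1$ a uniform orthogonal map of $\mathcal S_1^\perp$. This changes neither $u$ nor the law of the data, and afterwards $\langle r,Y_1u\rangle$ has a continuous conditional distribution. It vanishes with probability zero. ∎

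## D Proof of Theorem 4 (the information-theoretic limit)

In each case we choose random subspaces with $\mathbb E\,\mathrm{aff}^2\le2d/n$ and show that the average error probability is at least $1/3$. By Markov's inequality, $\mathrm{aff}^2>20d/n$ has probability at most $1/10$. Since $1/3-1/10>1/5$, the theorem follows.

### D.1 Case (a)

Take $U_1,U_2$ independent and uniform, so that $\mathbb E\,\mathrm{aff}^2=d/n$. Let $\mathbb P_k$ be the law of $k$ noisy points from one uniform subspace, and let $\mathbb Q$ be the law of one column of pure noise. Put $\kappa_k=\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P_{k-1}\otimes\mathbb Q)$. Dropping the first point shows that $\kappa_k$ is nondecreasing. The chain rule then gives
$$m\kappa_m\le\mathrm{KL}(\mathbb P_{2m}\,\|\,\mathbb Q^{\otimes2m}).$$

Write the signal as $UA$, with $A\in\mathbb R^{d\times2m}$. Under $\mathbb Q^{\otimes2m}$, the likelihood ratios of two signals have inner product $\exp(n\sigma^{-2}\langle UA,U'A'\rangle)$. A uniform frame satisfies $\mathbb E\,e^{\langle H,U'\rangle}\le e^{K_0\|H\|_F^2/n}$ for an absolute $K_0$, by concentration on $SO(n)$ [19]. Averaging over the frames therefore bounds the inner product by
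$$\exp\big(s\|AA'^T\|_F^2\big),\qquad s=\frac{K_0n}{\sigma^4}\le\frac{K_0d^2}{K^2m}.$$

For an absolute $K_1$, the event $\|A\|^2\le K_1m/d$ has probability at least $1-e^{-m}$. Fix $A'$ in this event, and let $\Gamma$ be a standard Gaussian $d\times d$ matrix. A uniform unit vector $a$ satisfies $\mathbb E\,e^{\langle v,a\rangle}\le e^{\|v\|^2/(2d)}$. So, for large $K$,
$$\mathbb E_A\,e^{s\|AA'^T\|_F^2}=\mathbb E\,e^{\sqrt{2s}\langle A,\Gamma A'\rangle}\le\mathbb E\,e^{s\|\Gamma A'\|_F^2/d}\le\Big(1-\frac{2sK_1m}{d^2}\Big)^{-d^2/2}\le e^{d^2}.$$

The divergence is at most the logarithm of the second moment of the likelihood ratio. Conditioned on the event, it is therefore at most $d^2+1$. Conditioned on the complement, the bound $\|AA'^T\|_F\le2m$ shows that it is at most $4sm^2\le md^2$. By convexity, $\mathrm{KL}(\mathbb P_{2m}\|\mathbb Q^{\otimes2m})\le3d^2$. Hence $\kappa_m\le3d^2/m\le3/K$.

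Take two balanced partitions that differ by swapping one pair of points. By Pinsker's inequality, each of the two data laws is within total variation $\sqrt{2\kappa_m}$ of the law in which both swapped points are pure noise. For large $K$ they are within $1/3$ of each other, so the average error probability is at least $1/3$.

### D.2 Case (b)

Choose $d$ disjoint groups of $n'=\lfloor n/d\rfloor$ coordinates. Let column $k$ of each $U_\ell$ have independent entries $\pm1/\sqrt{n'}$ on group $k$ and zeros elsewhere. Then $\mathbb E\,\mathrm{aff}^2=1/n'\le2d/n$.

Fix a balanced partition and $m$ alternatives, obtained by swapping one of $m$ disjoint pairs of points. Reveal the coefficient vector of every point to the algorithm. The rows of $\sqrt n\,Y/\sigma$ are then independent. Each has the form $v+N(0,I_N)$, where $v$ has a symmetric law and $v_i^2\le2d/\sigma^2$. Thus $\|v\|^2\le\rho:=4md/\sigma^2$. A swap replaces $v$ by a vector $v'$ of the same kind, coupled so that $\|v-v'\|^2\le16d/\sigma^2$.

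By convexity, the divergence between the two laws of a row is at most $8d/\sigma^2$. When $\rho\le1$ we can do better. Let $p$ and $p'$ be their densities with respect to the standard Gaussian measure. Symmetry gives $p\ge e^{-1/2}$ and $\mathbb Ev=\mathbb Ev'=0$. Hence
$$\mathrm{KL}(p'\|p)\le\sqrt e\,\|p'-p\|_{L^2}^2=\sqrt e\sum_{k\ge2}\frac{\|\mathbb Ev'^{\otimes k}-\mathbb Ev^{\otimes k}\|_F^2}{k!}\lesssim\frac d{\sigma^2}\sum_{k\ge2}\frac{k^2\rho^{k-1}}{k!}\lesssim\frac{\rho d}{\sigma^2}.$$

Summing over rows, the divergence of each alternative from the original law is
$$\lesssim\min\Big\{\frac{nd}{\sigma^2},\ \frac{nmd^2}{\sigma^4}\Big\}\le\frac{\log m}K .$$
By Fano's inequality, the average error probability over the $m$ alternatives is at least $1-O(1/K)-\log2/\log m$. This is at least $1/3$ for large $K$. ∎
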